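# Evolution in the Finitely Repeated Prisoners' Dilemma: Rare Mutation Can Stop Backward Induction after One Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindgren and Verendel observed numerically that cooperation can recur in the finitely repeated Prisoners' Dilemma under replicator-mutation dynamics, although for a share of the time that vanishes with the mutation rate. We ask how far this effect can be taken. We consider strategy sets that are closed under the elementary step of backward induction, which is to switch to permanent defection from a given round. On such sets, cooperation dies out along every interior trajectory without mutation, and it is of order $\epsilon$ at every fixed point with mutation rate $\epsilon$. We prove that the dynamics with rare mutation is nevertheless guaranteed to carry out only one step of backward induction. On every closed set, the long-run frequency of cooperation in the last round is $O(1/\log(1/\epsilon))$. Conversely, for all Prisoners' Dilemma payoffs and every sufficiently large game length $N$, we construct a closed extension of Lindgren and Verendel's strategy set with the following behaviour. For every sufficiently small $\epsilon>0$, a population that starts near unconditional defection eventually cooperates in round $N-1$, and in all but a bounded number of the other rounds, at all later times and with probability tending to one as $\epsilon\to0$. Its long-run average number of cooperative moves tends to $N-2$. The example also shows that the logarithmic rate for the last round is sharp.

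## 1. Introduction

Evolution is often invoked to justify equilibrium play by agents who do not reason about the game. The finitely repeated Prisoners' Dilemma is a natural test of this argument. Selection should first remove cooperation from the last round, where it cannot be repaid, then from the round before, and so on. The population would thus perform a backward induction that none of its members performs.

Lindgren and Verendel [1] examined this process when selection is accompanied by mutation. For conditional cooperators that differ only in when they stop cooperating, they proved that the fixed point near full defection is stable at small mutation rates. They then added "Convincers" and "Followers", which make and answer an offer of cooperation in the first round. Backward induction still applies to the larger set, but for some payoffs their computations show cooperation breaking out again and again. These outbreaks are separated by long periods of drift, and the cooperative share of the time was seen to tend to zero with the mutation rate.

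This leaves open whether backward induction is always right on average when mutations are rare. The question is only meaningful if the strategies needed for the induction are available. We therefore require that whenever a strategy belongs to the set, so does each strategy obtained from it by defecting from some round onwards. Both sets in [1] are *closed* in this sense.

We show that on closed sets the first step of backward induction is always carried out on average, and that the second need not be. For any payoffs and any sufficiently long game, we build a closed set on which a population starting near full defection enters a cycle that it never leaves. Along the whole cycle, almost everyone cooperates in the next-to-last round. The strategy set and the region of initial states do not depend on the mutation rate, which only has to be positive and small enough. Mutation is uniform, but the set contains payoff-equivalent versions of a few strategies, and these act as fixed mutation weights. For a range of payoffs that includes the main example of [1], the cycle also exists without such versions.

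The closest theorem in the opposite direction is due to Cressman [2], who extended a result of Nachbar [3]: without mutation, interior trajectories of the replicator dynamics lead to mutual defection. Gintis, Cressman and Ruijgrok [4] study limits of equilibria as mutation vanishes. Ponti [5] found recurrent cooperation in simulations of the Centipede game. As noted in [1], his work left open whether such behaviour persists when mutation becomes negligible. McNamara, Barta and Houston [6] obtain cooperation in a finitely repeated game when enough variation is maintained. Cycles driven by mutation are also known among three strategies with a complexity cost [7, 8], but backward induction does not apply to those strategy sets. We know of no earlier proof that cooperation can keep a positive share of the time on a closed set as mutation vanishes.

Several ideas used here come from earlier work. That only one round of weak dominance is robust was shown for payoff uncertainty by Dekel and Fudenberg [9], and their procedure reappears in the higher order dynamics of Laraki and Mertikopoulos [10]. Our strategies recognise each other by signals, as in Robson's secret handshake [11] and in models of changing tags [12]. They form a rock-paper-scissors cycle, a device used by Viossat [13] to keep a population away from equilibrium. The initial escape from defection relies on drift [14] and on the Follower mechanism of [1]. The piecewise linear description of logarithmic frequencies is familiar from the study of selective sweeps [15, 16]. All the facts that we need are proved in the appendices.

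## 2. Evolutionary Dynamics

We use the model of [1]. The game has $N$ rounds, and in each round the row player receives

| | C | D |
|---|---|---|
| **C** | $1$ | $0$ |
| **D** | $T$ | $P$ |

where $1<T<2$ and $0<P<1$. We put $\beta=T-1$ and $\theta=\min(\beta,P)$. Defecting instead of cooperating gains at least $\theta$ in the current round.

A strategy assigns a move to each sequence of earlier moves by the opponent. Let $u(s,r)$ be the total score of $s$ against $r$, extended bilinearly to mixtures. For a set $\Gamma$ of $n$ strategies with frequencies $x_s$, write $f_s=\sum_r u(s,r)x_r$ and $\bar f=\sum_s x_sf_s$. The dynamics is

$$
\dot x_s=g_sx_s+\mu,\qquad g_s=f_s-\bar f-\epsilon,\qquad \mu=\epsilon/n. \tag{1}
$$

The level of cooperation in round $k$ is

$$
c_k=\sum_{s,r}x_sx_r\,\mathbf 1\{s\text{ plays C in round }k\text{ against }r\}.
$$

The upper and lower *long-run averages* of a function $\psi$ are the $\limsup$ and $\liminf$ of $t^{-1}\int_0^t\psi$ as $t\to\infty$. Throughout, $L=\log(1/\epsilon)$.

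### 2.1. Closed Strategy Sets

For $0\le k\le N$, the *truncation* $s^k$ plays as $s$ in rounds $1,\dots,k$ and defects afterwards. A set is *closed* if it contains all truncations of its members.

Closed sets meet the selection criterion of [1], that iterated elimination of weakly dominated strategies should leave only mutual defection. To see this, take $k=N,\dots,1$ in turn and delete each $s$ that cooperates in round $k$ against a remaining strategy. At that stage $s$ is weakly dominated by $s^{k-1}$.

The set $\Gamma_2$ of [1] consists of three families:

- $S_k$, for $0\le k\le N$, cooperates in rounds $1,\dots,k$ as long as the opponent has not defected, and otherwise defects.
- The Convincer $CC_k$, for $2\le k\le N$, plays as $S_k$ but ignores the opponent's first move.
- The Follower $DC_k$, for $2\le k\le N$, defects in round 1 and then plays as $S_k$.

This set is closed, and $S_0$ is unconditional defection.

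### 2.2. Extending the Strategy Set

We first choose positive integers, depending only on $T$ and $P$, in the following order.

1. Take $M>\beta/(1-P)$. Put $p=M/(M+1)$ and $\lambda=p(T-P)-\beta$, so that $0<\lambda<1$.
2. Take $E\ge2/\beta$, so that $E\ge3$, and put $a=\beta E+3$.
3. Take $h\ge9/\lambda$ and put $K=2h+2$.
4. Take $E_0\ge E$ such that $A_0:=\beta+\beta E_0+p(T-P)\ge8a$.
5. Take $E_1\ge E$ such that $A:=\beta-P+\beta E_1+p(T-P)\ge hA_0$.
6. Take $m\ge\max(E_0,E_1)$ such that $m(1-P)\ge12A+2$, and put $N_1=K+1+m$.

The game length $N$ will be large compared with these numbers.

There are $K+1$ *types*. Types $1,\dots,K$ lie on a circle and are counted modulo $K$. Such a type $i$ *serves* types $i+1,\dots,i+h$ and is *opposite* to type $i+h+1$. Type 0 lies off the circle and serves all the others. When $i$ serves $j$ it pays a *fee*. The fee is $E_0$ for $(i,j)=(0,1)$, it is $E_1$ when $j$ directly follows $i$ on the circle, and it is $E$ otherwise.

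Each pair of types, equal or not, has a *script* that prescribes both players' moves.

| Rounds | Prescribed moves |
|---|---|
| $1,\dots,K+1$ | Type $i\ge1$ signals by defecting in round $i+1$. All other moves are C. |
| $K+2,\dots,N_1$ | If $i$ serves $j$, then $j$ begins this block with as many defections as the fee. Opposite types both defect throughout the block. All other moves are C. |
| $N_1+1,\dots,N-1$ | Both cooperate. |
| $N$ | A player cooperates if and only if it serves the other. |

Type 0 has one more script, which it shares with a new Follower $F$.

| Rounds | $1$ | $2,\dots,E+1$ | $E+2,\dots,N-1$ | $N$ |
|---|---|---|---|---|
| Type 0 | C | D | C | D |
| $F$ | D | C | C | C |

The strategy $\sigma_i$ plays the part of type $i$ for as long as the opponent's moves agree with one of its scripts, and otherwise defects to the end. This is well defined, because the opponent's moves identify the script before the moves of type $i$ depend on it. The strategy $F$ is defined in the same way from its single script.

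We write $\sigma_i'=\sigma_i^{N-1}$. This strategy withholds the last-round gift, and it weakly dominates $\sigma_i$.

Let $\Lambda$ consist of $\Gamma_2$, the strategies $\sigma_0,\dots,\sigma_K,F$, and all their truncations. It is closed and has $O(N)$ members.

Matches within $\Lambda$ produce only $O(N^2)$ of the $2^{N-1}$ possible sequences of opponent moves before the last round. Changing a strategy's last move after unused sequences gives a *version* of it, which behaves identically in all matches and has the same proper truncations. We obtain $\Gamma_3$ from $\Lambda$ by including $M$ versions of each $\sigma_i$, counting the original, and just enough versions of $F$ that they form a fraction at least $1-N^{-4}$ of the set. For large $N$ there is ample room for this, and $\Gamma_3$ is a closed set of $O(N^5)$ distinct strategies.

## 3. Dynamic Behaviour at Small Mutation Rates

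We begin with what holds on every closed set, and then turn to $\Gamma_3$.

### 3.1. Fixed Points and Dynamics without Mutation

Two usual ways of analysing (1) both predict defection in every round. Part (b) below adapts Cressman's result [2] to closed sets.

**Proposition 1:** Let $\Gamma$ be closed.

(a) At every fixed point of (1) with $\epsilon>0$, we have $c_k\le C\epsilon$ for all $k$, where $C$ depends only on $T,P,N$.

(b) If $\epsilon=0$ and all initial frequencies are positive, then $c_k(t)\to0$ for all $k$.

**Proof 1:** See Appendix A.

### 3.2. Loss of Cooperation in the Last Round

For the last round, the prediction extends to time averages along all trajectories.

**Proposition 2:** Let $\Gamma$ be closed and $0<\epsilon<1$. Along every trajectory of (1), the upper long-run average of $c_N$ is at most $5nN/(\theta L)$.

**Proof 2:** See Appendix A.

In particular, on a fixed closed set the average number of cooperative moves is at most $N-1+o(1)$ as $\epsilon\to0$.

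### 3.3. Permanent Cooperation

Our main result shows that Proposition 2 cannot be extended to round $N-1$, and that its dependence on $\epsilon$ cannot be improved.

**Proposition 3:** Let $1<T<2$ and $0<P<1$, and let $N$ be sufficiently large in terms of $T$ and $P$. There are constants $\epsilon_0,c,C>0$, depending on $T,P,N$, with the following property. For $0<\epsilon<\epsilon_0$, every trajectory of (1) on $\Gamma_3$ with $x_{S_0}(0)\ge1-N^{-4}$ satisfies:

(a) $c_k(t)\ge1-4/L^2$ for all $t\ge2/\epsilon$ and all $N_1<k\le N-1$;

(b) both long-run averages of $c_1+\dots+c_N$ lie within $C(\log L)/L$ of $N-2$;

(c) both long-run averages of $c_N$ lie between $c/L$ and $C/L$.

**Proof 3:** See Appendices B–E.

The mechanism is as follows. First $F$ drifts into the population of defectors, until type 0 can invade. After that, types $1,2,\dots,K,1,2,\dots$ replace one another, and each is resident for a time of order $L$.

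A resident type cooperates with itself in round $N-1$ and gets nothing in return, so its truncation at $N-2$ has a strict advantage. But while the type was still rare, it was rewarded in round $N$ by the residents that served it, and the truncation was not. The truncation therefore starts behind by a factor that is a power of $\epsilon$. The next type takes over before it can catch up.

The reward is a weakly dominated move, and selection does act against it. However, it costs the giver almost nothing until the recipient becomes common, and by then the giver is being replaced anyway. Later, the opposite type pushes both $\sigma_i$ and $\sigma_i'$ down to frequencies of order $\epsilon$. At that level mutation is as strong as selection, however small $\epsilon$ is, and it restores their ratio to $M:1$. Thus each turn of the cycle erases the selection against the reward.

The many versions of $F$ are needed only to start the cycle from defection. If $T+P<2$ we may also take $M=1$, and then the cycle needs no versions at all. This covers the payoffs $T=1.33$, $P=0.2$ used for illustration in [1].

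**Proposition 4:** Suppose also that $T+P<2$, take $M=1$, and let $N$ be sufficiently large. For all sufficiently small $\epsilon>0$, conclusions (a)–(c) of Proposition 3 hold on the set $\Lambda$ of $O(N)$ strategies, for the trajectory with $x_{\sigma_0}(0)=x_{\sigma_0'}(0)=1/2$.

**Proof 4:** See Appendix E.

## 4. Discussion and Conclusion

On $\Gamma_3$, iterated dominance, fixed point analysis and the dynamics without mutation all lead to defection. Yet for every interior initial state sufficiently near $S_0$, Propositions 1 and 3 give

$$
\lim_{t\to\infty}\ \lim_{\epsilon\to0}c_{N-1}(t)=0,
\qquad
\lim_{\epsilon\to0}\ \liminf_{t\to\infty}c_{N-1}(t)=1 .
$$

Responses to out-of-equilibrium play can therefore do much more than produce the occasional outbreaks seen in [1]. They can make cooperation permanent, up to and including the next-to-last round. Measured in steps of backward induction, this is the most that can happen on a closed set. Measured by the average number of cooperative moves, it is within one move of the upper bound.

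The example is designed for the purpose, and its constants are large. We make no claim that $\Gamma_2$ itself, or the set of all strategies, behaves in this way, nor that every initial state reaches the cycle. The argument also uses the infinite population, since frequencies of order $\epsilon$ matter. What the example shows is that making every truncation available, and making mutations rare, is not enough for a population to complete the backward induction.

## Appendix A. Bounds that hold on every closed set

**Proposition 1(a).** At a fixed point $g_s<0$, so $f_s<\bar f+\epsilon$ for all $s$. Against any opponent, $s$ and $s^{k-1}$ score the same before round $k$. In round $k$ the truncation gains at least $\theta$ if $s$ cooperates, and scores the same otherwise. In each later round the truncation gets at least $P$, while $s$ gets at most $T$ if its opponent cooperates and at most $P$ if not. Hence

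$$
\epsilon\ge\sum_sx_s(f_{s^{k-1}}-f_s)\ge\theta c_k-(T-P)\sum_{l>k}c_l .
$$

The claim follows by downward induction on $k$. ∎

**Proposition 1(b).** Call $s$ *persistent* if $\int_0^\infty x_s=\infty$. Let $Q_{s,k}$ be the set of opponents against which $s$ cooperates in some round $\ge k$, and let $\alpha_{s,k}$ be their total frequency. We show by downward induction on $k$ that, for persistent $s$,

$$
x_s/x_{s^{k-1}}\le C\exp\Big(-\frac\theta2\int_0^t\alpha_{s,k}\Big), \tag{2}
$$

with $C$ depending on the trajectory.

Against $r\notin Q_{s,k}$ the two strategies score the same. For $r\in Q_{s,k}$, let $l\ge k$ be the first round from $k$ onwards in which $s$ cooperates. If $r$ does not cooperate after round $l$ in this match, then $u(s^{k-1},r)\ge u(s,r)+\theta$.

Otherwise $l<N$, $s\in Q_{r,l+1}$ and $r^l\in Q_{s,k}$. If $r$ is persistent, the induction hypothesis and the persistence of $s$ give $x_r=o(x_{r^l})=o(\alpha_{s,k})$. If $r$ is not persistent, then $x_r$ is integrable.

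For large $t$, therefore, $f_{s^{k-1}}-f_s$ is at least $\theta\alpha_{s,k}/2$ minus an integrable function. Integration gives (2).

By (2), $x_s\alpha_{s,k}$ is integrable for persistent $s$, and it is clearly integrable for the other $s$. So $c_k$ is integrable. Since it has a bounded derivative, it tends to zero. ∎

**Proposition 2.** Fix $s$, and put $s'=s^{N-1}$, $\rho=x_s/x_{s'}$ and $\Delta=f_{s'}-f_s\ge\theta\alpha_{s,N}$. For $t>0$,

$$
\dot\rho=-\rho\Delta+\frac{\mu}{x_{s'}}(1-\rho), \tag{3}
$$

so eventually $\rho\le2$. Let $\varphi=\log(1+x_{s'}/\mu)$. Then $\varphi\mu/x_{s'}\le1$ and $\dot\varphi\le2N$. By concavity, $\varphi\ge x_{s'}\log(1+1/\mu)\ge x_{s'}L$. For large $t$ we obtain

$$
\frac{d}{dt}(\rho\varphi)\le-\rho\varphi\Delta+1+4N\le-\theta L\,x_s\alpha_{s,N}+5N .
$$

The function $\rho\varphi$ is bounded for large $t$. Averaging over time and summing over $s$ proves the claim, since $c_N=\sum_sx_s\alpha_{s,N}$. ∎

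## Appendix B. Payoffs in the extended strategy set

From now on $x_s$, for $s\in\Lambda$, denotes the total frequency of all versions of $s$. Then $\dot x_s=g_sx_s+\epsilon q_s$, where $q_s$ is the number of versions divided by $n$. Define

$$
Z_i=\{\sigma_i,\sigma_i'\},\qquad \mathcal T_i=\{\sigma_i^k:1\le k\le N-2\}.
$$

Let $\mathcal D$ be the set of first-round defectors, namely $S_0$, the $DC_k$, and $F$ with its truncations. Any two of these defect throughout their match. Every member of $\Lambda$ lies in some $Z_i\cup\mathcal T_i$, lies in $\mathcal D$, or is one of the $S_k$ ($k\ge1$) or $CC_k$.

Put $z_i=p\sigma_i+(1-p)\sigma_i'$ and $r_i(s)=u(s,z_i)-u(z_i,z_i)$. All matches within $Z_i$ give the same score.

**Lemma 1:** For sufficiently large $N$ the following hold.

1. If $i$ serves $j$, then $r_i(\sigma_j)=r_i(\sigma_j')\ge1$. This number is $A_0$ for $(i,j)=(0,1)$, is $A$ when $j$ directly follows $i$ on the circle, and is at most $a$ otherwise. Moreover, $r_i(s)\le r_i(\sigma_j)-\lambda$ for $s\in\mathcal T_j$.
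2. If $j$ serves $i$, then $r_i\le-1$ on $Z_j\cup\mathcal T_j$.
3. If $i$ and $j$ are opposite, then $r_i\le-12A$ on $Z_j\cup\mathcal T_j$.
4. $r_i\le\beta$ on $\mathcal T_i$.
5. $r_i\le-1$ on $\mathcal D$. On the $S_k$ ($k\ge1$) and $CC_k$, we have $r_0\le\beta$, and $r_i\le-1$ for $i\ge1$.
6. If $i$ serves $j$, then each member of $Z_j$ scores at least 1 more than each member of $Z_i$, against any member of $Z_i\cup Z_j$.

**Proof.** For $j\ne i$, the number $r_i(\sigma_j')$ is a sum of three terms.

- The signals contribute $\beta-P$ if $i,j\ge1$, contribute $\beta$ if $i=0$, and contribute $-P$ if $j=0$. These values lie in $(-1,1)$.
- The second block contributes $\beta$ times the fee if $i$ serves $j$, minus the fee if $j$ serves $i$, and $-m(1-P)$ for opposite types.
- The last round contributes $p(T-P)$ if $i$ serves $j$, and zero otherwise.

Replacing $\sigma_j'$ by $\sigma_j$ subtracts $P$ if $j$ serves $i$, and otherwise changes nothing. This proves the assertions about $Z_j$ in 1–3. It also gives $r_i(\sigma_j')\le-2$ in case 2 and $r_i(\sigma_j')\le-12A-1$ in case 3. The same count proves 6, where the advantage is at least $\beta E-1$ against $Z_i$ and at least $E-1$ against $Z_j$.

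Say that a match *breaks down* for a player if its opponent defects from round $N_1+2$ onwards. The player then scores at most $T(N_1+1)+P(N-N_1-1)$. For large $N$ this is at least 2 below $N-N_1-1$, and hence at least 2 below every score in a match between members of $\bigcup_jZ_j$.

Now let $s=\sigma_j^k\in\mathcal T_j$ meet $r\in Z_i$. If $k<N_1$, then $s$ defects in round $N_1+1$ and the match breaks down. If $k\ge N_1$, then $s$ gains $\beta$ over $\sigma_j'$ in round $k+1$ and gets $P$ in every later round. In both cases

$$
u(s,r)\le u(\sigma_j',r)+\beta-(T-P)\,\mathbf 1\{r\text{ cooperates in round }N\text{ against }\sigma_j'\}.
$$

Averaging over $z_i$ completes 1–4.

It remains to prove 5. A type $i\ge1$ defects in round $i+1\ge2$, after which $S_k$ and $CC_k$ always defect. So these matches break down, as do those of first-round defectors against type $i\ge1$. Against type 0, the strategies $S_k$ and $CC_k$ either cause a breakdown or cooperate through round $N_1$, and in the latter case they gain at most $\beta$.

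Finally, let $\mathcal D^+=\{F^k:k\ge E+1\}$ and $\mathcal D^-=\mathcal D\setminus\mathcal D^+$. Against $\mathcal D^-$, type 0 cooperates only in round 1, so the match breaks down. A member of $\mathcal D^+$ gains $\beta$ in round 1, loses $E$ in the next $E$ rounds, and can gain $\beta$ at most once more. Thus $r_0\le2\beta-E<-1$ on $\mathcal D^+$. ∎

## Appendix C. Persistence of the cycle

In this appendix $N$ is fixed and $\epsilon\to0$. Constants may depend on $T,P,N$. Since $g_s$ is bounded, $x_s\ge c\epsilon$ for all $t\ge1$. So the *height*

$$
y_s=1+(\log x_s)/L
$$

lies in $[-o(1),1]$. We use two tools.

First, suppose that $t'\ge1$, that $0\le t-t'=O(L)$, and that $\int_{t'}^t|g_s-r|=o(L)$ for a constant $r$. Variation of constants gives

$$
x_s(t)=e^{o(L)}\Big(x_s(t')e^{r(t-t')}+\epsilon q_s\int_0^{t-t'}e^{rw}\,dw\Big).
$$

Together with $x_s\ge c\epsilon$ at both times, this yields

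$$
y_s(t)=\max\{0,\ y_s(t')+r(t-t')/L\}+o(1). \tag{4}
$$

Second, $\rho_j=x_{\sigma_j}/(Mx_{\sigma_j'})$ satisfies (3) with $s'=\sigma_j'$. Here $\Delta=\Delta_j$ is $P$ times the total frequency of the sets $Z_l$ for which $j$ serves $l$. Consequently $\rho_j$ cannot increase while it exceeds 1, and almost everywhere

$$
\frac d{dt}|\rho_j-1|\le\Delta_j-\frac{\mu}{x_{\sigma_j'}}|\rho_j-1|. \tag{5}
$$

An index $i>K$ refers to the corresponding type on the circle, and $A_i=A$ for $i\ge1$. Put $Z_{-1}=\mathcal D$, let $X_i$ be the total frequency of $Z_i$, and set $\delta=L^{-2}$ and $\kappa=\lambda/(4A)$.

**Lemma 2:** Suppose that at a time $t_0\ge1$,

$$
X_{-1}\le\delta,\qquad y_s=o(1)\ \text{ for }s\notin Z_{-1}\cup Z_0,\qquad \rho_j=1+o(1)\ \text{ for all }j. \tag{6}
$$

Let $t_{i+1}$ be the first time after $t_i$ at which $X_i=\delta X_{i+1}$, and call $[t_i,t_{i+1}]$ *phase $i$*. If $\epsilon$ is small enough, then for every $i\ge0$ this time exists and:

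(I) throughout phase $i$, the total frequency outside $Z_i\cup Z_{i+1}$ is at most $2\delta$;

(II) $L/(3A_i)\le t_{i+1}-t_i\le2L/A_i$;

(III) at time $t_{i+1}$, every strategy outside $Z_i\cup Z_{i+1}$ has height at most $1-\kappa$.

**Proof.** Assume (I)–(III) for the phases before $i$. Provisionally, end phase $i$ at the first of three events: $X_i=\delta X_{i+1}$; the total in (I) reaches $2\delta$; the elapsed time reaches $2L/A_i$. We will exclude the last two events.

Each error term below is derived from (6) and from the fixed bounds (I)–(III) in a bounded number of phases. The errors are therefore uniform in $i$ and do not accumulate.

*Step 1: replacement is fast.* Let $\omega=X_{i+1}/X_i$. During the phase $X_i\ge\delta/2$, so Lemma 1(6) gives

$$
\frac d{dt}\log\omega\ge1-O(\delta)-\epsilon/X_i\ge\frac12 . \tag{7}
$$

Call the initial part of the phase, in which $\omega\le\delta$, its *quiet part*. There $X_i\ge1-3\delta$. The rest of the phase has $\delta\le\omega\le1/\delta$ and lasts at most $8\log L$. The same holds in all earlier phases.

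*Step 2: the resident is close to $z_i$.* We claim that $\rho_i=1+o(1)$ in the quiet part of phase $i$.

If $i\le h+1$, then type $i$ serves none of the types $0,\dots,i$. So $\Delta_i=O(\delta)$ from $t_0$ to the end of that quiet part. This interval has length $O(L)$, and the claim follows from (5) and (6).

If $i\ge h+2$, the resident of phase $i-h-1$ is opposite to $i$. Both of its strategies play alike against $\sigma_i'$. In the quiet part of that phase, which lasts at least $L/(4A)$, Lemma 1(3) therefore gives $g_{\sigma_i'}\le-11A$. After a time $L/(11A)$ we have $x_{\sigma_i'}=O(\epsilon)$. Thus $\mu/x_{\sigma_i'}$ is bounded below by a positive constant for a further time of at least $L/(8A)$.

Type $i$ serves none of the types $i-h-1,\dots,i$. So $\Delta_i=O(\delta)$ from the start of phase $i-h-1$ to the end of the quiet part of phase $i$. Since $\rho_i\le2$, inequality (5) first reduces $|\rho_i-1|$ to $O(\delta)$, and afterwards lets it grow by only $O(\delta L)=o(1)$. This proves the claim.

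It follows that $g_s=r_i(s)+o(1)$ in the quiet part, for every $s$. By Step 1, formula (4) holds throughout phase $i$ with $r=r_i(s)$. The corresponding statement holds in each earlier phase.

*Step 3: a rising type leaves its truncations behind.* For $j\ge1$, define the *approach* of $j$ to be the interval that ends at $t_j$ and starts at $t_0$ if $j\le h+1$, or at $t_{j-h}$ if $j\ge h+2$. We use only the part of it that has elapsed.

At its start, all members of $Z_j\cup\mathcal T_j$ have height $o(1)$. This follows from (6) in the first case, and from Lemma 1(3), (II) and (4) in the second.

Every resident during the approach serves $j$. So the two members of $Z_j$ rise together, with slope at least 1. The bound on the slopes of $\mathcal T_j$ in Lemma 1(1) is smaller by $\lambda$ and is still positive. After a time $\tau L$ of the approach, (4) therefore gives

$$
y_s\le y_{\sigma_j}-\lambda\tau+o(1)\qquad(s\in\mathcal T_j). \tag{8}
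$$

By (II) and $A\ge hA_0$, a complete approach lasts between $hL/(3A)$ and $4L/A_0$. Before its final phase the slopes are at most $a$. Using $A_0\ge8a$ and $\lambda h\ge9$, we get

$$
y_s\le\tfrac12+o(1)\quad\text{for }s\in Z_j\cup\mathcal T_j\text{ during the approach, up to time }t_{j-1}, \tag{9}
$$

$$
y_s(t_j)\le1-3/A+o(1)\quad\text{for }s\in\mathcal T_j. \tag{10}
$$

*Step 4: the other strategies stay rare.* Consider the strategies outside $Z_{i-1}\cup Z_i\cup Z_{i+1}$ during phase $i$. For $i\ge1$ they are covered by four cases.

- Members of $\mathcal T_i$ have height at most $1-3/A+2\beta/A+o(1)\le1-1/A+o(1)$, by (10) and Lemma 1(4).
- Members of $\mathcal T_{i+1}$ have height at most $1-\lambda/(3A)+o(1)$, by (8), since the approach of $i+1$ contains phase $i-1$.
- Members of $Z_j\cup\mathcal T_j$ with $i+2\le j\le i+h$ have height at most $1/2+o(1)$, by (9).
- All remaining ones have $r_i(s)\le-1$ by Lemma 1, and they start the phase at height at most $1-\kappa$ by (III).

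For $i=0$ all the strategies under consideration start at height $o(1)$. By (4), members of $\mathcal T_1$ have height at most $(1-\lambda/A_0)y_{\sigma_1}+o(1)$. The rest have slope at most $a$, and hence height at most $1/4+o(1)$.

In every case the height is at most $1-\kappa+o(1)$, so the total frequency of these strategies is $o(\delta)$.

*Step 5: the phase ends as claimed.* By (9), the members of $Z_{i+1}$ start the phase at height at most $1/2+o(1)$, and they rise with slope $A_i$. Heights cannot exceed 1, so the elapsed time cannot reach $2L/A_i$. Also, $\omega$ cannot reach $\delta$ before a time $L/(3A_i)$ has passed.

On $Z_{i-1}$ we have $r_i\le-1$. In the quiet part $\dot X_{i-1}\le-X_{i-1}/2+\epsilon$, so $X_{i-1}$ remains at most $\delta$. After the quiet part, (4) bounds the heights in $Z_{i-1}$ by $1-1/(3A)+o(1)$. Together with Step 4, this shows that the total in (I) is at most $\delta+o(\delta)$.

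The phase must therefore end with $X_i=\delta X_{i+1}$, and (I) and (II) hold. By that time, the strategies in the last case of Step 4 have height at most $1-\kappa-1/(3A)+o(1)$. All the other height bounds obtained for strategies outside $Z_i\cup Z_{i+1}$ are also below $1-\kappa$ by a fixed margin. This proves (III). ∎

## Appendix D. Escape from full defection

**Lemma 3:** Let $N$ be sufficiently large. As $\epsilon\to0$, every trajectory on $\Gamma_3$ with $x_{S_0}(0)\ge1-N^{-4}$ satisfies (6) at some time $1\le t_0\le2/\epsilon$, with errors that are uniform in the initial state.

**Proof.** Write $b=x_F$ and $X=X_0$. Let $\zeta$ be the total frequency of $\mathcal D\setminus\{S_0,F\}$. Let $Y$ be the total frequency of the set $\mathcal O=\Lambda\setminus(\mathcal D\cup Z_0)$. The total mutation inflow to strategies other than $F$ is at most $\epsilon N^{-4}$.

Measure scores by $v=u-NP$, which vanishes on $\mathcal D\times\mathcal D$. For $s\in Z_0$ we have

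$$
v(s,S_0)=-P,\qquad v(s,F)=W:=-P+(E+1)(T-P)+(N-E-2)(1-P),
$$

and also $v(S_0,s)=T-P$ and $v(F,s)=(1-P)N+O(1)$. Each $s\in\mathcal O$ cooperates in round 1 and leaves the script of $F$ by round $N-1$. Hence

$$
v(s,S_0)\le-P,\qquad v(s,F)\le W-(1-P)\qquad(s\in\mathcal O).
$$

Define

$$
G(b)=Wb-P(1-b),\qquad \gamma=\frac{P(1-P)}{4(W+P)} .
$$

Note that $\gamma$ is of order $1/N$. Let $t_*$ be the first time at which $G(b)=2\gamma$ or $X+Y+\zeta=N^{-5/2}$.

*Step 1: drift.* In this step constants depend only on $T$ and $P$, and $\epsilon$ is small in terms of $N$.

Up to time $t_*$ we have $b=O(1/N)$ and $G(b)-(1-P)b\le-2\gamma$. The growth rates $g_s$ differ by $O(N^{-3/2})$ from their values in the population $(1-b)S_0+bF$. For large $N$ it follows that

$$
g_s\le-\gamma\quad(s\in\mathcal O),\qquad |g_s-G(b)|\le\gamma\quad(s\in Z_0). \tag{11}
$$

Furthermore $\bar f-NP=O(X+NY)$, because members of $Z_0$ meet $S_0$ in all but a fraction $O(1/N)$ of their matches. Therefore

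$$
\dot b\ge b\,(cNX-CNY)+\epsilon/2,\qquad g_s\le CN(X+Y)\quad(s\in\mathcal D). \tag{12}
$$

By (11), $\int Y=O(N^{-3})$ over $[0,\min(t_*,1/\epsilon)]$. If $t_*>1/\epsilon$, then (12) would give $b(1/\epsilon)\ge1/2-O(N^{-2})$, which is impossible. So $t_*\le1/\epsilon$.

Let $t'$ be the first time at which $G(b)=-2\gamma$, or $t'=t_*$ if this has not happened by then. By (11), $\int_0^{t'}X=O(N^{-3})$. Integrating $\dot b/b$ in (12) gives

$$
cN\int_{t'}^{t_*}X\le\log\frac{P+2\gamma}{P-2\gamma}+CN\int_0^{t_*}Y=O(1/N).
$$

Thus $\int_0^{t_*}X=O(N^{-2})$. Since $\dot X\le3\gamma X+\epsilon N^{-4}$, we get $X=O(N^{-3})$ on $[0,t_*]$. Likewise (11) gives $Y=O(N^{-4})$, and (12) with Gronwall's inequality gives $\zeta=O(N^{-4})$. So $X+Y+\zeta<N^{-5/2}$, and $G(b)=2\gamma$ at time $t_*$.

Finally, (12) gives $b(t')\le O(N^{-2})+\epsilon t'$, while $b(t')$ is of order $1/N$. Hence $t'\ge c/(N\epsilon)$.

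*Step 2: the state at time $t_*$.* From now on $N$ is fixed, and constants may depend on it. By (11) and the lower bound on $t'$, we have $Y=O(\epsilon)$ on $[t'/2,t_*]$.

Let $t''$ be the last time before $t_*$ at which $G(b)=3\gamma/2$. On $[t'',t_*]$ we have $\dot X\ge\gamma X/2$. Since $X(t'')\ge c\epsilon$, this interval has length $O(L)$, and $\int_{t''}^{t_*}X\le2X(t_*)/\gamma$. During it $b$ rises by a fixed amount, although $\dot b\le C(X+Y)+\epsilon$. Therefore $X(t_*)\ge\xi$ for a constant $\xi\in(0,1/2)$.

Let $J=[t_*-\epsilon^{-3/4},t_*]$. For each $j$ we have $\int_J\Delta_j\le\int_JY=o(1)$. Also $\int_Jx_{\sigma_j'}\le\int_J(X+Y)=O(1)$, so the Cauchy–Schwarz inequality gives

$$
\int_J\frac{\mu}{x_{\sigma_j'}}\ge\frac{\mu|J|^2}{\int_Jx_{\sigma_j'}}\ge c\,\epsilon^{-1/2}.
$$

At the start of $J$ we have $\rho_j=O(1/\epsilon)$. Inequality (5) now shows that $\rho_j(t_*)=1+o(1)$.

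*Step 3: type 0 takes over.* On $[t_*,t_*+(\log L)^2]$ every frequency changes by a factor $e^{o(L)}$. Hence $Y\le\epsilon^{1-o(1)}$ and $b\ge\epsilon^{o(1)}$ there, and $\rho_j=1+o(1)$ by (5).

Recall the sets $\mathcal D^\pm$ from Appendix B, and let $s\in Z_0$. For $d\in\mathcal D^+$ we have $v(s,d)\ge E(T-P)-2P>0$. For $d\in\mathcal D^-$ we have $v(s,d)\ge-P$ and $v(d,s)\le T-P<v(F,s)$.

Let $x^-$ be the total frequency of $\mathcal D^-$. Since $f_d-f_F\le O(Y)$ for $d\in\mathcal D^-$, the ratio $x^-/b$ increases by at most $o(1)$ on the interval. At time $t_*$ we have $Px^-\le P(1-b)=Wb-2\gamma$. So throughout the interval

$$
\sum_{d\in\mathcal D}x_d\,v(s,d)\ge Wb-Px^-\ge0 .
$$

Both members of $Z_0$ play alike against $\mathcal D$. By Lemma 1(5), it follows that $f_s-f_d\ge X-O(Y)$ for all $s\in Z_0$ and $d\in\mathcal D$. Thus

$$
\frac d{dt}\frac{X_{-1}}X\le-\big(X-O(Y)\big)\frac{X_{-1}}X+\frac\epsilon X .
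$$

The ratio $X_{-1}/X$ starts between $\delta$ and $1/\xi$. While it remains in this range, $X\ge\xi/2$ and the ratio decreases at exponential rate at least $\xi/3$. It therefore reaches $\delta$ at a time $t_0=t_*+O(\log L)\le2/\epsilon$. All three conditions in (6) hold at that time. ∎

## Appendix E. Level of cooperation along the cycle

**Proposition 3.** By Lemma 3, Lemma 2 applies with $t_0\le2/\epsilon$. By (II), its phases cover $[t_0,\infty)$.

(a) All matches within $Z_i\cup Z_{i+1}$ have mutual cooperation in rounds $N_1+1,\dots,N-1$. By (I), $c_k\ge(1-2\delta)^2\ge1-4/L^2$ in these rounds.

(b) For $i\ge1$, a match within $Z_i$ has mutual defection in rounds $i+1$ and $N$, and mutual cooperation in all other rounds. So $\sum_kc_k=N-2+O(\delta)$ in the quiet part of phase $i$. By (7) and (II), the rest of the phase is a fraction $O((\log L)/L)$ of its length.

(c) The upper bound is Proposition 2. For the lower bound, note that $c_N\ge x_{\sigma_i}X_{i+1}$ in phase $i$. At the end of the quiet part, $\rho_i=1+o(1)$. From then until $\omega=1$, inequality (7) gives

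$$
\int\Delta_i\le\int\omega+o(1)\le2+o(1).
$$

Since $\dot\rho_i\ge-\rho_i\Delta_i$ whenever $\rho_i\le1$, we have $\rho_i\ge e^{-3}$ during this time. While $\omega$ passes from $1/2$ to $1$, both $x_{\sigma_i}$ and $X_{i+1}$ are therefore bounded below by positive constants. The duration of this passage is also bounded below, because $\dot\omega$ is bounded there. So each phase contributes at least a positive constant to $\int c_N$, and each has length $O(L)$. ∎

**Proposition 4.** Appendices B and C do not use the number of versions of $F$, so they apply to $\Lambda$ when $M=1$. From the stated initial condition, all strategies outside $Z_0$ have frequency $O(\epsilon)$ on $[0,1]$. For each $j$, the strategies $\sigma_j$ and $\sigma_j'$ have equal initial frequencies and equal mutation inflows, and their growth rates differ by $O(\epsilon)$ on this interval. Hence $\rho_j(1)=1+O(\epsilon)$, and (6) holds with $t_0=1$. The proof of (a)–(c) above applies unchanged. ∎
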